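# A Berry–Esseen Theorem for Discontinuous Z-Estimators and the Stability of *k*-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Stability-based model selection compares clusterings of independent samples of size $m$. For *k*-means, Shamir and Tishby found the limit law of the rescaled distance between such clusterings, and asked what can be guaranteed for finite $m$. The obstacle is that the *k*-means equations are discontinuous, and linearizing such equations generally costs an error of order $m^{-1/4}$. We prove a Berry–Esseen bound of the optimal order $m^{-1/2}$, over all convex sets, for Z-estimators from i.i.d. data in any fixed dimension. It assumes a third-moment form of Huber's conditions, a linear approximation of the mean score with quadratic error, and nondegeneracy. The score need not be continuous or monotone. The estimator may return any root near the target, and the bound adds only the probability that it fails to do so. For *k*-means with a Lipschitz density satisfying a tail condition, at a nondegenerate solution with positive limiting instability, we deduce the same rate for the centroids, the instability, and its empirical estimate. For the empirical estimate, the rate cannot be improved.

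**Keywords** Clustering Stability, Model Selection, Z-Estimators, Berry–Esseen Bounds, Brouwer Degree

## 1 Introduction

A common way to choose the number of clusters $k$ is to cluster several parts of the data, and prefer the value for which the results agree best (Ben-Hur et al. 2002; von Luxburg 2010). When the *k*-means objective has a unique minimizer, the disagreement tends to zero whether or not $k$ is sensible (Ben-David et al. 2006). Shamir and Tishby (2010) showed that the comparison remains informative. Multiplied by the square root of the sample size $m$, the disagreement has a limit law which depends on $k$. They treated the algorithm as a Z-estimator, namely a solver of empirical equations. This extends the central limit theorem of Pollard (1982) to the local optima found in practice.

How accurate is this limit for a given $m$? Shamir and Tishby proved that no rate holds for all distributions, and named finite sample guarantees as the main remaining challenge. There are now finite sample bounds on the excess *k*-means risk (Levrard 2013), and certificates that near-optimal clusterings are close to each other (Meilă and Zhang 2021). These do not approximate the distribution of the instability, which is what governs model selection.

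The difficulty is an old one in asymptotic statistics. The standard method approximates the normalized estimator by a sum of independent terms. When the equations have jumps, the remainder is typically of order $m^{-1/4}$, as it is for a sample quantile (Bahadur 1966; Kiefer 1967; see He and Shao 1996 for general bounds). Rates at or near $m^{-1/2}$ are known when there is more structure. This includes smooth equations (Pfanzagl 1973; Shao and Zhang 2022), and quantiles and certain other estimators of one real parameter (Reiss 1974; Bentkus et al. 1997). For regression quantiles, Portnoy (2012) used an exact density formula to reach $m^{-1/2}$ up to logarithms. The *k*-means equations are multivariate, discontinuous and not monotone. They can also have several nearby solutions, among which the algorithm chooses in a complicated way.

We show that none of these features slows the convergence. Under a third-moment version of the conditions of Huber (1967), with a quadratic error bound for the mean score and nondegenerate limit matrices, every rule that selects a root near the target satisfies a Berry–Esseen bound of order $m^{-1/2}$. To our knowledge, this is new both for the general class and for *k*-means. It gives a finite sample version of the theory of Shamir and Tishby, under somewhat stronger assumptions on the density than theirs. The constants depend on the distribution and on the dimension.

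The proof avoids linearization. We count all the roots of a slightly smoothed equation, each with the sign of its Jacobian. The signs add up to one, and the roots typically lie within $O(1/m)$ of each other. The signed count therefore stands in for whichever root is chosen, and its expectation can be computed. Formulas for the expected density of roots were applied to M-estimators by Skovgaard (1990) and Almudevar et al. (2000). Counting with signs to obtain a tractable expectation is familiar from random fields (Adler and Taylor 2007). We also use band-limited smoothing, as in Stone (1965), and averaged oscillations of test functions, as in Bhattacharya and Rao (1976). Our contribution is to make the signed count work for discontinuous scores, and to compare it with an arbitrary root at no logarithmic cost.

Sec. 2 gives the setting, and Sec. 3 the main results. Sec. 4 bounds the one term that depends on the algorithm. Sec. 5 contains examples, and Sec. 6 a lower bound. The proofs are in Sec. 7, apart from a Fourier estimate which is deferred to the appendix. Sec. 8 concludes.

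## 2 Problem Setting and Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\langle y\rangle=1+|y|$, and $\gamma_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. A dyadic number is one of $1,2,4,\ldots$. Positive constants $C,c$ may change from line to line, and never depend on $m$.

**Z-estimators.** Let $X,X_1,\ldots,X_m$ be i.i.d. Let $\Theta\subset\mathbb R^q$ be the closed ball of radius $\rho$ around $\theta_0$. Let $\psi(x,\theta)\in\mathbb R^q$ be a score, with $|\psi(x,\theta)|\le F(x)$ on $\Theta$ for some function $F\ge1$. Define

$$u(x,\theta,d)=\sup\{|\psi(x,\theta')-\psi(x,\theta)|:\ \theta'\in\Theta,\ |\theta'-\theta|\le d\}.$$

We take $\psi,F,u$ to be measurable, and assume the following for some constant $K$.

- **(Z1)** $\mathbb E F(X)^3\le K$, and $\mathbb E[F(X)^2u(X,\theta,d)]\le Kd$ for all $\theta\in\Theta$ and $d>0$.
- **(Z2)** $|\mathbb E\psi(X,\theta)-\Gamma(\theta-\theta_0)|\le K|\theta-\theta_0|^2$ on $\Theta$, for an invertible matrix $\Gamma$.
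- **(Z3)** The covariance matrix $V$ of $\psi(X,\theta_0)$ is positive definite.

For comparison, Huber's conditions for asymptotic normality require $\mathbb Eu$ and $\mathbb Eu^2$ to be $O(d)$. Put $\Sigma=\Gamma^{-1}V\Gamma^{-\top}$, and let $Z\sim\mathcal N(0,\Sigma)$.

A discontinuous equation may have no exact solution. We therefore call $\theta\in\Theta$ a *root* if

$$\Big|\sum_{i=1}^m\psi(X_i,\theta)\Big|\le K\Big(1+\sum_{i=1}^m u(X_i,\theta,1/m)\Big).\tag{1}$$

**Clustering.** Let $\mathcal D$ be a distribution on $\mathbb R^n$ with density $p$. For centroids $\mathbf c=(c_1,\ldots,c_k)$, let $C_{\mathbf c,i}$ be the Voronoi cell of $c_i$, with ties given to the smallest index. The *k*-means score is

$$\psi(x,\mathbf c)=\big((c_i-x)\mathbf 1\{x\in C_{\mathbf c,i}\}\big)_{i\le k}\in\mathbb R^{kn}.\tag{2}$$

Its sum over the sample vanishes when each centroid is the mean of the sample points in its cell. This is the case when Lloyd's algorithm, the standard *k*-means iteration, stops.

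Fix $\boldsymbol\mu=(\mu_1,\ldots,\mu_k)$, and let $\pi_i=\mathcal D(C_{\boldsymbol\mu,i})$. Let $\mathcal F_{ij}$ be the set of points equidistant from $\mu_i,\mu_j$ and strictly farther from the other centroids. Integrals over $\mathcal F_{ij}$ are $(n-1)$-dimensional. For $v=(v_1,\ldots,v_k)$ define

$$\ell_{ij}(x,v)=\frac{(\mu_i-x)\cdot v_i+(x-\mu_j)\cdot v_j}{|\mu_i-\mu_j|},$$

$$(\Gamma v)_i=\pi_iv_i-\sum_{j\ne i}\int_{\mathcal F_{ij}}(\mu_i-x)\,\ell_{ij}(x,v)\,p(x)\,dx,\qquad \sigma(v)=\sum_{i<j}\int_{\mathcal F_{ij}}|\ell_{ij}(x,v)|\,p(x)\,dx.\tag{3}$$

Here $\ell_{ij}$ is the first-order displacement of a boundary, $\Gamma$ is half the Hessian of the *k*-means objective, and $\sigma$ is a seminorm. We make two assumptions.

- **(K1)** The density is Lipschitz, and $p(x)+|\nabla p(x)|\le g(|x|)$ almost everywhere, where $g$ is bounded and nonincreasing with $\int_0^\infty r^{n+2}g(r)\,dr<\infty$.
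- **(K2)** The $\mu_i$ are distinct, each $\pi_i$ is positive, each $\mu_i$ is the mean of $\mathcal D$ on its cell, and $\Gamma$ is invertible.

A clustering algorithm may be randomized. We number its output so as to minimize $|\mathbf c-\boldsymbol\mu|$. Let $S_1,S_2,S_3$ be independent samples of size $m$, and let $\mathbf c,\mathbf c'$ be the outputs on $S_1,S_2$. If $Q$ is the set of points which they label differently, the scaled instability and its empirical estimate are

$$d_m=\sqrt m\,\mathcal D(Q),\qquad \hat d_m=\frac{\#(S_3\cap Q)}{\sqrt m}.$$

The limit law found by Shamir and Tishby is that of $\sqrt2\,\sigma(Z)$, with $Z$ defined from the score (2). We denote its distribution function by $\Phi_k$, and its mean by $\widehat{\mathrm{instab}}_k$.

## 3 Finite Sample Behavior of Z-Estimators and Clustering Stability

Our main result does not refer to clustering.

**Theorem 1** *Assume (Z1)–(Z3). There are $r_0,C>0$, depending only on $q,K,\rho,\Gamma,V$, such that the following holds for every $m$. Let $\hat\theta$ be any estimator, possibly randomized. Let $\mathcal E$ be the event that $\hat\theta$ is a root and $|\hat\theta-\theta_0|\le r_0$, and put $\delta_m=\Pr(\mathcal E^c)$. Then $W=\sqrt m(\hat\theta-\theta_0)$ satisfies*

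$$|\Pr(W\in B)-\Pr(Z\in B)|\le\frac C{\sqrt m}+\delta_m\tag{4}$$

*for every convex Borel set $B$. For every 1-Lipschitz function $f$ with $f(0)=0$,*

$$|\mathbb E[f(W)\mathbf 1_{\mathcal E}]-\mathbb Ef(Z)|\le\frac C{\sqrt m}+\sqrt m\,\delta_m.\tag{5}$$

*Both bounds also hold for any random vector $W$ such that $|W-\sqrt m(\hat\theta-\theta_0)|\le K\sqrt m\,|\hat\theta-\theta_0|^2$ on $\mathcal E$.*

The score may take values in a lattice. The root may even be chosen by an adversary who knows both the sample and the set $B$. For clustering, this gives the following.

**Theorem 2** *Assume (K1) and (K2). There are $r_1,C>0$, depending only on $\mathcal D$ and $\boldsymbol\mu$, such that the following holds for every algorithm and every $m$. Let $\delta_m$ be the probability that the output $\mathbf c$ fails to satisfy both $\sum_i\psi(X_i,\mathbf c)=0$ and $|\mathbf c-\boldsymbol\mu|\le r_1$. Then (4) holds for $W=\sqrt m(\mathbf c-\boldsymbol\mu)$. If also $\widehat{\mathrm{instab}}_k>0$, then*

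$$\sup_t|\Pr(d_m\le t)-\Phi_k(t)|\le\frac C{\sqrt m}+2\delta_m,\tag{6}$$

$$\sup_t|\Pr(\hat d_m\le t)-\Phi_k(t)|\le\frac C{\sqrt m}+2\delta_m,\tag{7}$$

$$|\mathbb Ed_m-\widehat{\mathrm{instab}}_k|\le\frac C{\sqrt m}+C\sqrt m\,\delta_m.\tag{8}$$

Now consider two models $k_s$ and $k_u$, of which the first is the more stable. Their estimates can be in the wrong order only if, for each $t$, the first exceeds $t$ or the second does not. Hence (7) yields a guarantee for model selection.

**Corollary 1** *Suppose that (K1) and (K2) hold, with positive limiting instability, for both $k_s$ and $k_u$. Then for every $m$,*

$$\Pr\big(\hat d_m^{\,k_s}\ge\hat d_m^{\,k_u}\big)\le\inf_t\big[1-\Phi_{k_s}(t)+\Phi_{k_u}(t)\big]+\frac C{\sqrt m}+2\delta_m^{k_s}+2\delta_m^{k_u}.$$

In the proof of their Thm. 2, Shamir and Tishby bound this infimum by $(0.3+3\log R)/R$ when the ratio $R$ of the two limiting instabilities exceeds 3. The corollary supplies a rate for the $o(1)$ term in that theorem.

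## 4 Factors Influencing the Error

The term $C/\sqrt m$ in Thm. 2 is the same for all algorithms. Initialization, restarts and the choice among nearby solutions affect the bounds only through $\delta_m$. This term reflects the mechanism in the counterexample of Shamir and Tishby (2010, Thm. 4), where two distant clusterings have almost equal cost and each is returned with substantial probability.

For Lloyd's algorithm with a suitable start, $\delta_m$ is negligible. Let $\mathcal O$ be the open set of configurations with distinct centroids and cells of positive mass. Let $\mathcal L$ be the map on $\mathcal O$ which moves each centroid to the mean of $\mathcal D$ on its cell. The *basin* of $\boldsymbol\mu$ consists of the configurations whose iterates under $\mathcal L$ stay in $\mathcal O$ and converge to $\boldsymbol\mu$.

**Theorem 3** *Assume (K1), (K2), and that $\Gamma$ is positive definite. Then the basin contains a neighborhood of $\boldsymbol\mu$. Suppose that Lloyd's algorithm is run to termination from a start which may depend on the data, but lies in a fixed compact subset of the basin. Then $\delta_m\le Cm^{-3/2}$, where $C$ may also depend on that subset. In particular, all the bounds in Thm. 2 are $O(m^{-1/2})$.*

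## 5 Examples

**Gaussian mixtures.** Every finite mixture of nondegenerate Gaussians satisfies (K1). For a case where the other conditions are easy to check, take the equal mixture of $\mathcal N(-b,1)$ and $\mathcal N(b,1)$. Let $k=2$ and $\boldsymbol\mu=(-a,a)$, with $a=\mathbb E|X|$. Then

$$v^\top\Gamma v=\tfrac12|v|^2-\tfrac12\,a\,p(0)(v_1+v_2)^2.$$

Since $2ap(0)\le\sqrt{2(1+b^2)/\pi}\,e^{-b^2/2}<1$, this form is positive definite. Also $p(0)>0$, so Thms. 2 and 3 apply for every $b$.

**Regression quantiles.** Let $X=(z,y)$ and $\psi(X,\theta)=z(\mathbf 1\{y\le z^\top\theta\}-\tau)$, where $0<\tau<1$ and $\mathbb E\psi(X,\theta_0)=0$. Assume that $\mathbb E|z|^4<\infty$. Assume also that the conditional density $p(y|z)$ is bounded and Lipschitz in $y$, uniformly in $z$, and that $\Gamma=\mathbb E[p(z^\top\theta_0|z)zz^\top]$ is invertible.

Since $u\le|z|\mathbf 1\{|y-z^\top\theta|\le d|z|\}$, (Z1) holds with $F=\langle z\rangle$. Taylor's formula gives (Z2), and $V\succeq\min(\tau,1-\tau)^2\,\mathbb Ezz^\top$ gives (Z3). The subgradient condition shows that a minimizer of the empirical quantile loss in the interior of $\Theta$ satisfies (1), with $K\ge1$. By Lemma 8 below, with probability $1-O(m^{-3/2})$ the empirical score points outward on a small fixed sphere around $\theta_0$. Convexity then confines all minimizers to its interior. So the Berry–Esseen error is $O(m^{-1/2})$, with no logarithm, even if the linear model is misspecified.

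**From stability to accuracy.** Compute $\hat\theta$ on $b$ independent samples, and take the range of the values of one coordinate. Kuchibhotla et al. (2024) observed that the coverage loss of this interval is quadratic in the median bias. In the setting of Thm. 1, if $\delta_m=O(m^{-1/2})$, the median bias is at most $\varepsilon=Cm^{-1/2}$. The interval then misses the true coordinate with probability at most $(\frac12+\varepsilon)^b+(\frac12-\varepsilon)^b=2^{1-b}+O(1/m)$, for fixed $b$. No estimate of $\Gamma$ is needed.

## 6 A Negative Result on Faster Rates

The order of (4) cannot be improved, since the theorem covers the mean of Bernoulli variables. For the stability estimate, the order is optimal in every instance.

**Theorem 4** *Assume (K1), (K2) and $\widehat{\mathrm{instab}}_k>0$. There is $c>0$ such that, for every algorithm and every $m$,*

$$\sup_t|\Pr(\hat d_m\le t)-\Phi_k(t)|\ge c/\sqrt m.$$

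We do not claim that (6) or (8) is optimal for each particular algorithm.

## 7 Proofs

We use Rosenthal's inequality in the following form. For independent centered random vectors $Y_i$ in a fixed dimension,

$$\mathbb E\Big|\sum Y_i\Big|^3\le C\Big(\sum\mathbb E|Y_i|^2\Big)^{3/2}+C\sum\mathbb E|Y_i|^3.$$

### 7.1 Proof of Thm. 1

The argument has three parts.

1. We smooth each summand at its own scale, and show that a point where the smoothed sum is small is close to every root (Lemmas 1 and 2).
2. We compute the expected signed density of solutions, which is Gaussian up to errors of order $m^{-1/2}$ (Lemmas 3–5).
3. We use the Brouwer degree to compare the signed count with an arbitrary root (Lemma 6).

Translate $\Theta$, multiply $\psi$ by $\Gamma^{-1}$, and enlarge $F$ and $K$ by constant factors. We may then assume that $\theta_0=0$, $\Gamma=I$ and $V=\Sigma$. We may also assume that $m$ is large. The radius $r_0\le\rho/4$ is fixed in Lemma 2.

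We work in the variable $s=m\theta$, with $|s|\le r_0m$. Let $\kappa$ be a smooth probability density supported in the unit ball. If $F(x)\le\sqrt m$, put

$$h(x,s)=\int\psi\Big(x,\frac{s+F(x)z}m\Big)\kappa(z)\,dz,\qquad \omega(x,s,r)=u\Big(x,\frac sm,\frac{r+F(x)}m\Big).$$

If $F(x)>\sqrt m$, put $h=\omega=0$. Thus $|h|\le\min(F,\sqrt m)$. Moreover, $h$ is smooth in $s$, and its derivatives of each order are bounded uniformly in $x$. Write

$$H(s)=\sum_{i=1}^mh(X_i,s),\qquad M(s)=\mathbb EH(s),\qquad \Sigma_s=\operatorname{Cov}h(X,s).$$

A bar denotes centering, as in $\bar h=h-\mathbb Eh$.

**Lemma 1** *For $r,r'\ge0$ and $|s'-s|\le r$,*

$$|h(x,s')-h(x,s)|\le2\omega(x,s,r),\qquad\omega(x,s',r')\le2\omega(x,s,r+r'),\tag{9}$$

$$m\,\mathbb E\,\omega(X,s,r)\le C(1+r),\qquad|\nabla h|\le C,\qquad m\,\mathbb E[F|\nabla h(X,s)|]\le C,\tag{10}$$

$$|M(s)-s|\le C(1+|s|^2/m),\qquad|\Sigma_s-\Sigma|\le C(m^{-1/2}+|s|/m).\tag{11}$$

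*For $r\ge1$ and $j=2,3$,*

$$m\,\mathbb E[\omega(X,s,2r)\mathbf 1_{F>r}]\le C/r,\qquad m\,\mathbb E[\omega(X,s,2r)^j\mathbf 1_{F\le r}]\le Cr.\tag{12}$$

*Proof* When $F(x)\le\sqrt m$, we have $|h(x,s')-\psi(x,s/m)|\le\omega(x,s,r)$. This and the triangle inequality give (9). For dyadic $J$, (Z1) gives

$$m\,\mathbb E[\omega(X,s,r)\mathbf 1_{J\le F<2J}]\le K(r+2J)/J^2.$$

Summing over $J$ proves the first bounds in (10) and (12). The second bound in (12) follows from $u\le2F$ and (Z1) with $d=3r/m$. Since $\int\nabla\kappa=0$, we have $|\nabla h(x,s)|\le C\omega(x,s,0)/F(x)$. This completes (10).

Next,

$$m\,\mathbb E|h(X,s)-\psi(X,s/m)|\le m\,\mathbb E\,\omega(X,s,0)+m\,\mathbb E[F\mathbf 1_{F>\sqrt m}]\le C,$$

so (Z2) gives the bound on $M$. The second moment matrices of $h(X,s)$ and $\psi(X,0)$ differ by at most

$$2\,\mathbb E\big[F\,u\big(X,0,(|s|+\sqrt m)/m\big)\big]+\mathbb E[F^2\mathbf 1_{F>\sqrt m}]\le C(m^{-1/2}+|s|/m).$$

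The quantity $|\mathbb Eh(X,s)|^2$ obeys the same bound, which proves (11). □

Call $s$ a *near-zero* if $|s|\le r_0m$ and

$$|H(s)|\le K+(K+1)\sum_i\omega(X_i,s,0).\tag{13}$$

Let $L=\sum_iF(X_i)\mathbf 1\{F(X_i)>\sqrt m\}$. If $\theta$ is a root with $|\theta|\le r_0$, then $s=m\theta$ satisfies (13) with $(2K+1)L$ added to the right side. In particular, it is a near-zero when $L=0$.

For the rest of this subsection, we use the notation

$$T=m^{2/3},\qquad|t|\le T,\qquad w=t/\sqrt m,\qquad N=q+3.$$

We also divide the sample indices into three groups $I_1,I_2,I_3$, each of size at least $m/4$.

**Lemma 2** *If $r_0$ is small enough, then for each $t$ there are random variables $R_1,R_2,R_3\ge1$ with the following properties. Each $R_a$ depends only on the observations in group $a$, and $\Pr(R_a\ge r)\le Cr^{-3/2}$. Every near-zero $s$ satisfies*

$$|s-t|\le C\big(|H(t)|+|w|^2+R_1+R_2+R_3\big).\tag{14}$$

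*If $s/m$ is a root and $|s|\le r_0m$, the same holds with $CL$ added.*

*Proof* Define

$$\Delta_a(s)=\Big|\sum_{i\in I_a}\big(\bar h(X_i,s)-\bar h(X_i,t)\big)\Big|+(K+1)\sum_{i\in I_a}\omega(X_i,s,0).$$

Let $r$ be dyadic. We claim that $\Delta_a(s)\le r/24$ whenever $|s-t|\le r$, outside an event $\mathcal B_{a,r}$ which depends only on group $a$ and has probability at most $Cr^{-3/2}$. It suffices to consider $r$ larger than a constant.

Cover the set $\{|s-t|\le r,\ |s|\le r_0m\}$ by at most $(3/\eta)^q$ balls of radius $\eta r$, with centers $s_j$ in the set and $\eta<1$. Let $b_j(x)=\omega(x,s_j,\eta r)$. On ball $j$, (9) gives

$$\Delta_a(s)\le\Big|\sum_{I_a}\big(\bar h(X_i,s_j)-\bar h(X_i,t)\big)\Big|+C\Big|\sum_{I_a}\bar b_j(X_i)\Big|+Cm\,\mathbb Eb_j(X).$$

By (10), the last term is at most $C(1+\eta r)$. Fix $\eta$ so that this is at most $r/48$ for large $r$.

Before centering, the summands in the other two terms have norm at most $2\omega(X_i,t,2r)$. Split each summand according to whether $F(X_i)\le r$. By (12) and Rosenthal's inequality, the centered sum of the first parts has third absolute moment $O(r^{3/2})$. The centered sum of the second parts has first absolute moment $O(1/r)$. By Markov's inequality, these sums exceed any fixed multiple of $r$ with probabilities $O(r^{-3/2})$ and $O(r^{-2})$. A union bound over the balls proves the claim.

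Let $R_a$ be the least dyadic number such that no $\mathcal B_{a,r}$ with $r\ge R_a$ occurs. The tail bound follows by summation. Taking the least dyadic $r\ge\max(R_a,|s-t|)$ shows that $\Delta_a(s)\le(R_a+|s-t|)/12$ for every $s$. Hence a near-zero satisfies

$$|M(s)-M(t)|\le K+|H(t)|+\sum_a\Delta_a(s)\le K+|H(t)|+\sum_aR_a+\tfrac14|s-t|.$$

On the other hand, (11) gives

$$|M(s)-M(t)|\ge|s-t|-C(1+|w|^2)-C|s-t|^2/m.$$

Since $|s-t|\le2r_0m$, we can fix $r_0$ so that the last term is at most $|s-t|/4$. This proves (14). An additional term $(2K+1)L$ in (13) passes through the same calculation. □

The next lemma is a smoothed local limit theorem. It is proved in the appendix.

**Lemma 3** *There is a probability density $\phi$ in the Schwartz class, not depending on $m$, such that the following hold uniformly for $|t|\le T$.*

*(i) If $0\le j\le q$ and $|y|\le q\sqrt m$, then*

$$\mathbb E\,\phi\Big(y+\sum_{i>j}h(X_i,t)\Big)=m^{-q/2}\Big[\gamma_\Sigma(w)+O\big(m^{-1/2}\langle y\rangle\langle w\rangle^{-N}\big)\Big].$$

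*(ii) If $S$ is the sum of $\bar h(X_i,t)$ over one group, then for all $y$,*

$$\mathbb E\langle y+S\rangle^{-2N}\le Cm^{-q/2}\langle y/\sqrt m\rangle^{-N}.$$

Let $D(t)=\det\nabla H(t)$ and $J(t)=\mathbb ED(t)$. The determinant need not concentrate, because $\nabla H(t)$ may be dominated by a few observations. Only its mean will matter.

**Lemma 4** *We have $|J(t)|\le C$ and*

$$\mathbb E[\phi(H(t))D(t)]=m^{-q/2}\Big[J(t)\gamma_\Sigma(w)+O\big(m^{-1/2}\langle w\rangle^{-N}\big)\Big].\tag{15}$$

*Moreover, $J=1+\operatorname{div}\beta+O(1/m)$ for a smooth vector field $\beta$ with $|\beta(t)|\le C\langle w\rangle^2$.*

*Proof* Write $h^1,\ldots,h^q$ for the coordinates of $h$. By multilinearity,

$$D(t)\,dt^1\wedge\cdots\wedge dt^q=\sum_{i_1,\ldots,i_q}dh^1(X_{i_1},t)\wedge\cdots\wedge dh^q(X_{i_q},t).\tag{16}$$

There are $O(m^j)$ terms with exactly $j$ distinct indices. Let $D'$ be the coefficient of one of them, say with indices $1,\ldots,j$. Since $|\nabla h|\le C$, we have $|D'|\le C\prod_{i\le j}|\nabla h(X_i,t)|$. So (10) gives

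$$\mathbb E\big[|D'|\,(F(X_1)+\cdots+F(X_j))\big]\le Cm^{-j}.$$

This bounds $J$. Now condition on $X_1,\ldots,X_j$, and apply Lemma 3(i) with $y=\sum_{i\le j}h(X_i,t)$. Here $\langle y\rangle\le2\sum_{i\le j}F(X_i)$. Summing over the terms proves (15).

For a nonempty set $A=\{a_1<\cdots<a_l\}\subseteq\{1,\ldots,q\}$, define the differential form

$$\alpha_A=m\,\mathbb E[dh^{a_1}\wedge\cdots\wedge dh^{a_l}],$$

with all factors evaluated at the same observation. It is closed, and bounded by (10). If $l\ge2$, it is the differential of $m\,\mathbb E[h^{a_1}dh^{a_2}\wedge\cdots\wedge dh^{a_l}]$, whose norm is at most $Cm\,\mathbb E[F|\nabla h|]\le C$. If $l=1$, then $\alpha_{\{a\}}=dt^a+d(M^a-t^a)$, and $|M^a-t^a|\le C\langle w\rangle^2$ by (11).

Group the terms of (16) by the partition $\mathcal P$ of $\{1,\ldots,q\}$ which records the equal indices. A partition with $j$ blocks arises from $m^j(1+O(1/m))$ terms. By independence,

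$$J\,dt^1\wedge\cdots\wedge dt^q=\sum_{\mathcal P}\pm\bigwedge_{A\in\mathcal P}\alpha_A+O(1/m),$$

where the partition into singletons has sign $+$.

Recall that $d\zeta\wedge\alpha=d(\zeta\wedge\alpha)$ when $\alpha$ is closed. Thus every partition with a block of size at least two contributes the differential of a bounded form. In the remaining term, replace $\alpha_{\{a\}}$ by $dt^a$ one factor at a time. Each replacement changes the term by the differential of a form of size $O(\langle w\rangle^2)$. This proves the last assertion. □

Let $f$ be either the indicator of a convex Borel set $B$, or a 1-Lipschitz function with $f(0)=0$. In the first case put $\operatorname{osc}(w,\varepsilon)=\mathbf 1\{\operatorname{dist}(w,\partial B)\le\varepsilon\}$. In the second put $\operatorname{osc}(w,\varepsilon)=\varepsilon$. In both cases, $|f(w')-f(w)|\le\operatorname{osc}(w,\varepsilon)$ when $|w'-w|\le\varepsilon$, and

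$$\int\langle w\rangle^{-N}\operatorname{osc}\big(w,\varepsilon\langle w\rangle^2\big)\,dw\le C\varepsilon\qquad\text{for all }\varepsilon>0.\tag{17}$$

For convex sets, this follows by summing over unit cubes. In each cube, the points within distance $\varepsilon'$ of a convex boundary have volume at most $C\varepsilon'$.

The signed count is

$$\mathcal I(f)=\int_{|t|<T}f(t/\sqrt m)\,\phi(H(t))\,D(t)\,dt.$$

**Lemma 5** $|\mathbb E\,\mathcal I(f)-\mathbb Ef(Z)|\le C/\sqrt m$.

*Proof* By (15),

$$\mathbb E\,\mathcal I(f)=\int_{|w|<m^{1/6}}f(w)\gamma_\Sigma(w)J(\sqrt m\,w)\,dw+O(m^{-1/2}).$$

Let $f_1(w)=\int f(w+z/\sqrt m)\kappa(z)\,dz$. Then

$$|f_1-f|\le\operatorname{osc}(\cdot,m^{-1/2}),\qquad|\nabla f_1|\le C\sqrt m\operatorname{osc}(\cdot,m^{-1/2}).$$

By (17), replacing $f$ by $f_1$ changes both the integral and $\mathbb Ef(Z)$ by $O(m^{-1/2})$. Also $\int\langle w\rangle^2|\nabla(f_1\gamma_\Sigma)|\,dw\le C$. By Lemma 4,

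$$J(\sqrt m\,w)=1+m^{-1/2}\operatorname{div}_w[\beta(\sqrt m\,w)]+O(1/m).$$

Integration by parts shows that the middle term contributes $O(m^{-1/2})$. The boundary term and the Gaussian tail beyond $m^{1/6}$ are smaller than any power of $1/m$. □

We now use standard facts about the Brouwer degree (Fonseca and Gangbo 1995). Let $H$ be smooth on the closure of an open ball $U$, and let $y\notin H(\partial U)$. The integer $\deg(H,U,y)$ is invariant under homotopies which avoid $y$ on $\partial U$. It equals 1 for the identity map and $y\in U$, and it is zero if $y\notin H(U)$. For bounded measurable $G$ vanishing on $H(\partial U)$,

$$\int_UG(H(t))\det\nabla H(t)\,dt=\int G(y)\deg(H,U,y)\,dy.$$

Let $\mathcal G$ be the event that $|H(t)-t|<T/2$ on the sphere $|t|=T$. On this sphere, $|M(t)-t|\le Cm^{1/3}$. Bernstein's inequality gives $\Pr(|H(t)-M(t)|>T/4)\le Ce^{-cm^{1/6}}$ at each point. Since $H$ is $Cm$-Lipschitz, a net of mesh $1/m$ shows that $\Pr(\mathcal G^c)$ is smaller than any power of $1/m$.

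On $\mathcal G$, the linear homotopy to the identity shows that the degree is 1 for all $|y|<T/2$. So $H$ has a zero in $\{|t|<T\}$. Apply the integral formula with $G(y)=\phi(y)\mathbf 1\{|y|<T/2\}$. Since $|D|\le Cm^q$ and $\phi$ decays faster than any power, we get

$$|\mathcal I(1)-1|\le C/m\quad\text{on }\mathcal G.\tag{18}$$

**Lemma 6** *Let $\tilde W$ be a random vector which vanishes off $\mathcal G$. Suppose that on $\mathcal G$ there is a near-zero $s$ with $|\sqrt m\,\tilde W-s|\le K|s|^2/m$. Then $\mathbb E|\mathcal I(f)-f(\tilde W)|\le C/\sqrt m$.*

*Proof* The event $\mathcal G^c$ is negligible, because $|\mathcal I(f)|$ is bounded by a power of $m$. Also $|f(\tilde W)|\le C\sqrt m$. By (18), it is therefore enough to bound

$$\int_{|t|<T}\mathbb E\Big[\mathbf 1_{\mathcal G}\,|f(w)-f(\tilde W)|\,\phi(H(t))\,|D(t)|\Big]dt.\tag{19}$$

Fix $t$, and put $Y=\max(|H(t)|,R_1,R_2,R_3)\ge1$. Since $|s|^2/m\le2|w|^2+4r_0|s-t|$, Lemma 2 gives

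$$|\tilde W-w|\le C\langle w\rangle^2Y/\sqrt m\quad\text{on }\mathcal G.\tag{20}$$

We claim that for $r\ge1$,

$$\mathbb E\big[\phi(H(t))\,|D(t)|\,\mathbf 1_{Y\ge r}\big]\le Cm^{-q/2}\langle w\rangle^{-N}r^{-5/4}.\tag{21}$$

Let $A_b=\sum_{i\in I_b}|\nabla h(X_i,t)|$. By (10), this is a sum of independent variables in $[0,C]$ with bounded total mean, so all its moments are bounded. We have $|D(t)|\le C\sum_bA_b^q$. By the rapid decay of $\phi$, the variable in (21) is at most

$$C\sum_{a,b=1}^3\langle H(t)\rangle^{-2N}A_b^q\,\big(r^{-2}+\mathbf 1_{R_a\ge r}\big).$$

For each pair $a,b$, choose a group different from both. Only the factor $\langle H(t)\rangle^{-2N}$ depends on it. Let $S'$ be the sum of $\bar h(X_i,t)$ over the other two groups. By Lemma 3(ii), integrating over the chosen group bounds that factor by

$$Cm^{-q/2}\big\langle(M(t)+S')/\sqrt m\big\rangle^{-N}\le Cm^{-q/2}\langle w\rangle^{-N}\langle S'/\sqrt m\rangle^N,$$

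where we used $|M(t)-t|\le C\sqrt m$. All moments of $S'/\sqrt m$ are bounded, by Bernstein's inequality. Hölder's inequality and $\Pr(R_a\ge r)^{5/6}\le Cr^{-5/4}$ now give (21).

Split (19) according to the dyadic $r$ with $r\le Y<2r$. By (20), (21) and (17), it is at most

$$C\sum_rr^{-5/4}\int\langle w\rangle^{-N}\operatorname{osc}\Big(w,\frac{Cr\langle w\rangle^2}{\sqrt m}\Big)dw\le\frac C{\sqrt m}\sum_rr^{-1/4}\le\frac C{\sqrt m}.\qquad□$$

We can now finish the proof of Thm. 1. Put $\tilde W=W$ on $\mathcal E\cap\mathcal G\cap\{L=0\}$. On the rest of $\mathcal G$, let $\sqrt m\,\tilde W$ be the lexicographically first zero of $H$ in $\{|t|\le T\}$. Off $\mathcal G$, put $\tilde W=0$. Lemmas 5 and 6 give

$$|\mathbb Ef(\tilde W)-\mathbb Ef(Z)|\le C/\sqrt m.$$

Since $\Pr(L>0)\le K/\sqrt m$, we have $\Pr(\tilde W\ne W)\le\delta_m+C/\sqrt m$. This proves (4).

For (5), we must bound $\mathbb E|f(W)\mathbf 1_{\mathcal E}-f(\tilde W)|$. The event $\mathcal E^c$ contributes at most $m^{1/6}\delta_m$, and $\mathcal E\cap\mathcal G^c$ is negligible. On $\mathcal E\cap\mathcal G\cap\{L>0\}$, Lemma 2 with $t=0$ gives

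$$\sqrt m\,(|W|+|\tilde W|)\le C\big(|H(0)|+R_1+R_2+R_3+L\big).$$

The means of $R_a$ and $L$ are bounded. An observation with $F>\sqrt m$ contributes nothing to $H$, so

$$\mathbb E\big[|H(0)|\mathbf 1_{L>0}\big]\le m\Pr(F>\sqrt m)\;\mathbb E\Big|\sum_{i\ge2}h(X_i,0)\Big|\le C.$$

This event therefore contributes $O(m^{-1/2})$, which proves (5). □

### 7.2 Proof of Thm. 2

Let $\Theta$ be a small ball around $\boldsymbol\mu$, on which the centroids stay distinct, and take $F(x)=C\langle x\rangle$. For dyadic $R$, put $g_R=g(\max(0,R/4-1))$. By (K1),

$$\sum_RR^{n+3}g_R<\infty.\tag{22}$$

Suppose that the centroids move by at most $d$. If the label of $x$ is unchanged, its score changes by at most $d$. Otherwise, $x$ lies within distance $Cd\langle x\rangle$ of a bisector of two of the original centroids. In the shell $R\le\langle x\rangle<2R$, such points have volume at most $CdR^n$. Therefore

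$$\mathbb E[F^2u]\le Cd+Cd\sum_RR^{n+3}g_R,$$

and (Z1) follows from (22). The matrix $V$ is block diagonal, with blocks $\int_{C_{\boldsymbol\mu,i}}(x-\mu_i)(x-\mu_i)^\top p(x)\,dx$. These are positive definite, since each cell has positive mass and $\mathcal D$ has a density. This is (Z3).

For (Z2) and for the instability, we need a quantitative form of the boundary calculation of Shamir and Tishby (2010, Lemmas 2–4).

**Lemma 7** *Let $a$ be a real function with $|a(x)|\le C\langle x\rangle$ and Lipschitz constant at most $C$. Let $\varepsilon=|\mathbf c-\boldsymbol\mu|+|\mathbf c'-\boldsymbol\mu|$ be small. Then for $i\ne j$,*

$$\int_{C_{\mathbf c,i}\cap C_{\mathbf c',j}}a\,p\,dx=\int_{\mathcal F_{ij}}a(y)\,p(y)\,\big(\ell_{ij}(y,\mathbf c'-\mathbf c)\big)_+\,dy+O(\varepsilon^2).$$

*Proof* Write $x=y+z\nu$, where $y$ lies on the bisector $\mathcal H$ of $\mu_i,\mu_j$, and $\nu=(\mu_i-\mu_j)/|\mu_i-\mu_j|$. The bisector of $c_i,c_j$ is the graph of

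$$z_{\mathbf c}(y)=\frac{\big((c_i+c_j)/2-y\big)\cdot(c_i-c_j)}{\nu\cdot(c_i-c_j)}=\ell_{ij}(y,\mathbf c-\boldsymbol\mu)+O(\varepsilon^2\langle y\rangle).$$

Up to a null set, the domain on the left side is contained in the wedge $z_{\mathbf c}(y)<z<z_{\mathbf c'}(y)$. In this wedge, $|z|\le C\varepsilon\langle y\rangle$.

For $l\ne i,j$, let $\lambda_l(y)=|y-\mu_l|^2-|y-\mu_i|^2$. This is an affine function on $\mathcal H$. It is not identically zero, since $\mu_l\ne\mu_i,\mu_j$. The face $\mathcal F_{ij}$ is the set where all the $\lambda_l$ are positive. In the wedge, both $|x-c_l|^2-|x-c_i|^2$ and $|x-c'_l|^2-|x-c'_j|^2$ equal $\lambda_l(y)+O(\varepsilon\langle y\rangle)$.

Call $y$ exceptional if $|\lambda_l(y)|\le C'\varepsilon\langle y\rangle$ for some $l$, where $C'$ is a large constant. Above any other $y$, the segment of the wedge lies entirely in the domain if $y\in\mathcal F_{ij}$, and misses the domain otherwise.

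Consider the shell $R\le\langle y\rangle<2R$. Its exceptional points have $(n-1)$-dimensional volume at most $C\varepsilon R^n$. Indeed, a nonconstant $\lambda_l$ contributes $O(\varepsilon R^{n-1})$, and a constant one contributes nothing unless $\varepsilon R\ge c$. Each exceptional point contributes $O(\varepsilon R^2g_R)$ to either side of the identity.

At the other points of $\mathcal F_{ij}$, replace $(ap)(y+z\nu)$ by $(ap)(y)$, and the length of the segment by $(\ell_{ij}(y,\mathbf c'-\mathbf c))_+$. This costs $O(\varepsilon^2R^3g_R)$ per point. The total error in the shell is thus $O(\varepsilon^2R^{n+2}g_R)$, which is summable by (22). □

Apply the lemma to the pairs $(\mathbf c,\boldsymbol\mu)$ and $(\boldsymbol\mu,\mathbf c)$. Taking $a=1$ gives $\mathcal D(C_{\mathbf c,i})=\pi_i+O(|\mathbf c-\boldsymbol\mu|)$. Taking the coordinates of $\mu_i-x$, whose integral over $C_{\boldsymbol\mu,i}$ is zero, gives

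$$\int_{C_{\mathbf c,i}}(\mu_i-x)\,p\,dx=-\sum_{j\ne i}\int_{\mathcal F_{ij}}(\mu_i-x)\,\ell_{ij}(x,\mathbf c-\boldsymbol\mu)\,p\,dx+O(|\mathbf c-\boldsymbol\mu|^2).$$

Adding $(c_i-\mu_i)\mathcal D(C_{\mathbf c,i})$ proves (Z2), with $\Gamma$ as in (3). Thm. 1 now gives the assertion about the centroids.

Next, regard $(\mathbf c,\mathbf c')$ as a single Z-estimator in $\mathbb R^{2kn}$, based on $m$ independent pairs of observations. Conditions (Z1)–(Z3) carry over. Put

$$W_0=\sqrt m(\mathbf c-\boldsymbol\mu,\ \mathbf c'-\boldsymbol\mu),\qquad\tilde\sigma(v,v')=\sigma(v-v').$$

Sum Lemma 7 over $i\ne j$ with $a=1$, and use $\ell_{ji}=-\ell_{ij}$. When both outputs are near $\boldsymbol\mu$, this gives

$$|d_m-\tilde\sigma(W_0)|\le C|W_0|^2/\sqrt m.$$

Since $\widehat{\mathrm{instab}}_k>0$, the seminorm $\tilde\sigma$ is nonzero. On the orthogonal complement of its kernel, it is equivalent to the Euclidean norm. Rescale the component of $W_0$ in this complement, using a fixed direction if the component vanishes. We obtain a vector $W$ with

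$$\tilde\sigma(W)=d_m,\qquad|W-W_0|\le C\,|d_m-\tilde\sigma(W_0)|.$$

The last assertion of Thm. 1 applies to $W$. If $r_1$ is small enough, the failure probability for the pair is at most $2\delta_m$. The sets $\{\tilde\sigma\le t\}$ and $\{\tilde\sigma<t\}$ are convex, so we get (6), and also its version with a strict inequality. Applying (5) to a multiple of $\tilde\sigma$, and using $d_m\le\sqrt m$ on the failure event, gives (8).

It remains to prove (7). After factoring out the kernel of $\sigma$, we can write $\sqrt2\,\sigma(Z)$ as a norm of a standard Gaussian vector in some dimension $l\ge1$. In polar coordinates,

$$\Phi_k(t)=\mathbb E\,G_l(t\varrho),\tag{23}$$

where $G_l$ is the chi distribution function with $l$ degrees of freedom, and the random variable $\varrho$ lies between two positive constants. Hence $|\Phi_k'|+|\Phi_k''|\le Ce^{-ct^2}$ on $[0,\infty)$. It follows that

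$$|\Phi_k(x)-\Phi_k(t)-\Phi_k'(t)(x-t)|\le\frac{C(x-t)^2}{1+t}\qquad(x,t\ge0).\tag{24}$$

For $x\ge t/2$ or $t\le1$, this is Taylor's formula. Otherwise the left side is bounded, and $(x-t)^2/(1+t)\ge1/8$.

Given the two clusterings, $\sqrt m\,\hat d_m$ is binomial with parameters $m$ and $d_m/\sqrt m$. For $0\le t<\sqrt m$, put $j=\lfloor t\sqrt m\rfloor+1$. Let $\xi$ be $\sqrt m$ times the $j$-th smallest of $m$ independent uniform variables on $[0,1]$, drawn independently of the clusterings. Then

$$\Pr(\hat d_m\le t)=\Pr(d_m<\xi).$$

By (6), this is within $C/\sqrt m+2\delta_m$ of $\mathbb E\Phi_k(\xi)$. We have

$$\mathbb E\xi=\frac{j\sqrt m}{m+1}=t+O(m^{-1/2}),\qquad\operatorname{Var}\xi\le\frac jm\le\frac{1+t}{\sqrt m}.$$

So (24) gives $\mathbb E\Phi_k(\xi)=\Phi_k(t)+O(m^{-1/2})$. The cases $t<0$ and $t\ge\sqrt m$ are immediate. □

### 7.3 Proof of Thm. 3

**Lemma 8** *If a family $\psi$ satisfies (Z1) on a compact parameter set, then for each $\eta>0$,*

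$$\Pr\Big(\sup_\theta\Big|\frac1m\sum_i\bar\psi(X_i,\theta)\Big|>\eta\Big)\le C_\eta m^{-3/2}.$$

*Proof* Cover the set by finitely many balls of radius $d=\eta/(4K)$, centered at points $\theta_j$ of the set. On ball $j$, the deviation is at most

$$\Big|\frac1m\sum_i\bar\psi(X_i,\theta_j)\Big|+\Big|\frac1m\sum_i\bar u(X_i,\theta_j,d)\Big|+2Kd.$$

By Rosenthal's inequality, both averages have third absolute moment $O(m^{-3/2})$. Now apply Markov's inequality. □

Let $P$ be the block diagonal matrix with blocks $\pi_iI_n$. By (3), $\Gamma$ is symmetric and

$$v^\top\Gamma v=v^\top Pv-\sum_{i<j}|\mu_i-\mu_j|\int_{\mathcal F_{ij}}\ell_{ij}(x,v)^2p(x)\,dx.$$

Thus $0\prec\Gamma\preceq P$, and $I-P^{-1}\Gamma$ is a strict contraction in the norm $(v^\top Pv)^{1/2}$. The map $\mathcal L$ is continuous on $\mathcal O$. By the expansions in Sec. 7.2,

$$\mathcal L(\mathbf c)-\boldsymbol\mu=(I-P^{-1}\Gamma)(\mathbf c-\boldsymbol\mu)+O(|\mathbf c-\boldsymbol\mu|^2).$$

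So a small closed ball $U$ around $\boldsymbol\mu$ in this norm lies in the basin, and is mapped into its own interior. Choose it within Euclidean distance $r_1$ of $\boldsymbol\mu$.

By compactness, some iterate $\mathcal L^j$ maps the given set of starting points into the interior of $U$. The orbits up to time $j$, together with $U$, have a compact neighborhood in $\mathcal O$. Any map uniformly close enough to $\mathcal L$ on this neighborhood also brings the starting points into $U$ in $j$ steps, and keeps them there.

The functions $(1,x)\mathbf 1\{x\in C_{\mathbf c,i}\}$ satisfy (Z1) on this neighborhood, by the argument in Sec. 7.2. The cell masses are bounded below on it. By Lemma 8, the empirical Lloyd map is close enough to $\mathcal L$ with probability $1-O(m^{-3/2})$. Each step that moves a centroid lowers the empirical objective, and there are finitely many partitions of the sample. The algorithm therefore stops in $U$, at an exact solution. □

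### 7.4 Proof of Thm. 4

By (23), $\Phi_k'\ge c$ on $[1,3]$. This interval contains two consecutive multiples of $m^{-1/2}$. Between them, the distribution function of $\hat d_m$ is constant, while $\Phi_k$ increases by at least $c/\sqrt m$. The supremum of the difference is therefore at least $c/(2\sqrt m)$. □

## 8 Conclusions

Under (Z1)–(Z3), jumps in the estimating equations and multiple nearby roots do not slow the normal approximation, although they can make linearization much less accurate. For *k*-means satisfying (K1) and (K2), with positive limiting instability, the limit law of Shamir and Tishby is therefore accurate to order $m^{-1/2}$, apart from the probability that the algorithm ends elsewhere.

Two questions remain. We have not tracked how the constants grow with $k$ and $n$. Also, Shamir and Tishby asked for conditions that can be verified from data. Ours are conditions on the distribution, and we do not give a procedure for testing them.

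## 9 Appendix - Proof of Lemma 3

Let $\varepsilon_0>0$ be a small constant, fixed below. Take a nonzero, smooth, even, nonnegative function supported in the ball of radius $\varepsilon_0/2$. Let $\phi$ be the square of its Fourier transform, normalized to have integral one. Then $\phi$ is an even Schwartz density, $\phi(0)>0$, and its characteristic function $\hat\phi$ is supported in the ball of radius $\varepsilon_0$.

Let $S$ be a sum of $l$ independent copies of $\bar h(X,t)$, where $m/4\le l\le m$. We first show that, for all $y$,

$$|\mathbb E\phi(y+S)-\gamma_{l\Sigma_t}(y)|\le Cm^{-(q+1)/2}\langle y/\sqrt m\rangle^{-N}.\tag{25}$$

By (11), $\Sigma_t$ is uniformly close to $\Sigma$. The vector $Y=\bar h(X,t)/\sqrt m$ satisfies $|Y|\le2$ and $\mathbb E|Y|^3\le Cm^{-3/2}$. Its characteristic function $\chi$ is entire. For complex $\xi$ with $|\operatorname{Im}\xi|\le1$,

$$\chi(\xi)=1-\frac{\xi^\top\Sigma_t\xi}{2m}+O(|\xi|^3m^{-3/2}).$$

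Put $\chi_0(\xi)=\exp(-l\,\xi^\top\Sigma_t\xi/(2m))$. If also $|\operatorname{Re}\xi|\le2\varepsilon_0\sqrt m$, taking logarithms gives $\chi^l=\chi_0\exp(O(|\xi|^3/\sqrt m))$. In this region, $|\chi_0|\le Ce^{-c|\xi|^2}$ and $|\xi|^3/\sqrt m\le3\varepsilon_0|\xi|^2$. For small enough $\varepsilon_0$, it follows that

$$|\chi(\xi)^l-\chi_0(\xi)|\le Cm^{-1/2}e^{-c|\xi|^2}.$$

By Cauchy's estimates, the derivatives of order at most $N$ obey a bound of the same form at real $\xi$ with $|\xi|\le\varepsilon_0\sqrt m$. The function $\hat\phi(\xi/\sqrt m)-1$ and its derivatives are $O(\langle\xi\rangle/\sqrt m)$. Hence

$$\hat\phi(\xi/\sqrt m)\chi^l-\chi_0=\hat\phi(\xi/\sqrt m)(\chi^l-\chi_0)+\big(\hat\phi(\xi/\sqrt m)-1\big)\chi_0$$

has $L^1$ norm $O(m^{-1/2})$, as do its derivatives of order at most $N$. Fourier inversion and $N$ integrations by parts give (25).

For (i), apply (25) with $l=m-j$ at the point $y'=y+(1-j/m)M(t)$. By (11),

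$$y'/\sqrt m=w+O\big((\langle y\rangle+|w|^2)/\sqrt m\big),\qquad(l/m)\Sigma_t=\Sigma+O(\langle w\rangle/\sqrt m).$$

The first error is bounded, and the second tends to zero uniformly. Along the segment joining these arguments to $(w,\Sigma)$, the derivatives of the Gaussian density in both its point and its covariance are $O(e^{-c|w|^2})$. This proves (i).

For (ii), note that $\phi$ is bounded below on some ball of radius $c$ around the origin. So (25) gives, for every $z$,

$$\Pr(|y+S-z|\le c)\le Cm^{-q/2}\big\langle(y-z)/\sqrt m\big\rangle^{-N}\le Cm^{-q/2}\langle y/\sqrt m\rangle^{-N}\langle z\rangle^N.$$

Multiply by $\langle z\rangle^{-2N}$, and sum over a lattice whose balls of radius $c$ cover $\mathbb R^q$. The sum converges because $N>q$. □
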